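# How Far the Mixture Formula for Worst-Case CVaR Extends over Several Periods

Claude

*Autonomous unpublished manuscript*

Zhu and Fukushima gave a tractable formula for the worst-case CVaR over all mixtures of finitely many distribution scenarios. Applied to a loss accumulated over $T$ periods, the formula keeps one scenario in force throughout. This paper studies how much risk it can miss when the scenario may change between periods. Suppose every scenario has nonnegative expected loss. As the confidence level tends to one, the largest factor of underestimation converges, uniformly in $T$, to an explicit constant $c_T$. These constants begin $1,\,3/2,\,11/6,\,2$ and increase to $2.69103\ldots$. They are the same for independent redrawing of the scenario and for history-dependent switching.

Under independent redrawing, evaluating the worst-case CVaR is NP-hard for one position and two periods. For a fixed horizon and confidence level, and finitely supported losses in $[-1,1]$, additive error $\varepsilon$ is attainable in time $2^{O(1/\sqrt\varepsilon)}$ times a polynomial. Under Gap-ETH this exponent is optimal for two periods.

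*Subject Classifications:* Finance, portfolio: worst-case CVaR, multi-period risk; Probability: comparison inequalities; Analysis of algorithms: computational complexity.

## 1 Introduction

Conditional Value-at-Risk (CVaR) is convenient to optimize because it is the minimum of an expectation over one auxiliary threshold (Rockafellar and Uryasev 2002). Zhu and Fukushima (2005) showed that this survives when the distribution is an unknown mixture of $l$ scenarios. A single threshold serves all the scenarios, and sampling turns the robust portfolio problem into a linear program. Their market example estimates three scenarios from daily returns.

Risk is often measured over a longer horizon, such as ten days. The direct way to use their result is to compute the ten-day loss under each scenario and take the worst mixture of these distributions. This presumes that the scenario does not change during the ten days. If daily returns are independent draws from the unknown mixture, however, the scenario is redrawn every day. In the rectangular models of robust dynamic programming (Iyengar 2005), it may also react to past losses. We ask how large the resulting error can be, and what it costs to remove it.

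The closest probabilistic results hold up to universal constants. Hahn and Klass (1997), Latała (1997) and Hitczenko and Montgomery-Smith (2001) estimated tails and moments of independent sums. Hitczenko (1994) compared adapted sums with conditionally independent ones. Montgomery-Smith and Pruss (2001) bounded the tail of an independent sum by that of an i.i.d. sum from the averaged distribution. This work leads one to expect some constant bound on the error, but it does not identify the best one. On the computational side, Kharitenko et al. (2025) studied i.i.d. ambiguity sets built from Wasserstein balls, and developed convex relaxations of the resulting nonconvex problem.

Our main result identifies the best constant for every horizon, in the limit of high confidence, when each scenario has nonnegative expected loss. This covers nonnegative losses and losses measured from their scenario means. The constants are those found by Epstein (2006) for bounded-space online bin packing with at most $T$ items per bin. Our proof borrows a greedy argument from that subject (Lee and Lee 1985). We know of no earlier appearance of these constants in a risk comparison.

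Section 2 states and proves the comparison. Section 3 applies it to portfolio selection and gives matching complexity bounds for the two-period i.i.d. model, the lower bound assuming Gap-ETH. Section 4 lists what remains open.

## 2 Worst-Case CVaR over Several Periods

Fix a confidence level $\beta\in(0,1)$, and write $\tau=1-\beta$ and $[z]^+=\max\{z,0\}$. For an integrable loss $Z$,
$$\mathrm{CVaR}_\beta(Z)=\min_{\alpha\in\mathbb R}\Big\{\alpha+\frac1\tau E[Z-\alpha]^+\Big\}.$$

Fix a decision, and let $P^1,\dots,P^l$ be the distributions of its one-period loss under the $l$ scenarios. All have finite means. We write $E_i$ and $\Pr_i$ when $X,X_1,X_2,\dots$ are independent with distribution $P^i$. Let $\Lambda$ be the probability simplex in $\mathbb R^l$, and let $Z=X_1+\dots+X_T$.

**Definition 1** *A switching sequence is a sequence $X_1,\dots,X_T$, adapted to a filtration $(\mathcal F_t)_{t=0}^T$, such that the conditional distribution of $X_t$ given $\mathcal F_{t-1}$ is a mixture of $P^1,\dots,P^l$. We consider three suprema of $\mathrm{CVaR}_\beta(Z)$:*

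- *$W^{\rm fix}$, over $\lambda\in\Lambda$, when one scenario is drawn from $\lambda$ and generates all $T$ losses independently;*
- *$W^{\rm iid}$, over $\lambda\in\Lambda$, when the losses are independent with distribution $\sum_i\lambda_iP^i$;*
- *$W^{\rm sw}$, over all switching sequences.*

Both $W^{\rm fix}$ and $W^{\rm iid}$ are at most $W^{\rm sw}$, and all three coincide for $T=1$. Theorem 1 and Remark 1 of Zhu and Fukushima (2005) give
$$W^{\rm fix}=\min_{\alpha\in\mathbb R}\Big\{\alpha+\frac1\tau\max_iE_i[Z-\alpha]^+\Big\}.\tag{1}$$

Throughout this section we assume
$$E_iX\ge0,\qquad i=1,\dots,l.\tag{2}$$
Then $W^{\rm fix}>0$ unless all losses vanish. Let $\kappa^{\rm iid}(T,\beta)$ and $\kappa^{\rm sw}(T,\beta)$ be the suprema of $W^{\rm iid}/W^{\rm fix}$ and $W^{\rm sw}/W^{\rm fix}$ over all finite families satisfying (2) with $W^{\rm fix}>0$.

Put $a_1=1$ and $a_{j+1}=a_j(a_j+1)$, which gives $1,2,6,42,1806,\dots$. The numbers $a_j+1$ form Sylvester's sequence, and induction gives
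$$\sum_{j\le m}\frac1{a_j+1}=1-\frac1{a_{m+1}},\qquad\prod_{j\le m}(a_j+1)=a_{m+1}.\tag{3}$$
Define
$$c_T=1+\sum_{j\ge1}\Big[\frac1{a_j}-\frac1T\Big]^+,\qquad c_\infty=1+\sum_{j\ge1}\frac1{a_j}.$$

**Theorem 1** *As $\beta\to1$, both $\kappa^{\rm iid}(T,\beta)$ and $\kappa^{\rm sw}(T,\beta)$ converge to $c_T$, uniformly in $T$.*

Table 1: The limiting factors.

| $T$ | 1 | 2 | 3 | 4 | 6 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $c_T$ | 1 | 3/2 | 11/6 | 2 | 13/6 | 71/30 | 2.69103… |

The constant has a simple origin. If $k$ losses of size $1/(k-1)$ are to occur with probability below $\tau$, one such loss can have probability about $\tau^{1/k}$. Losses from different scenarios can therefore be combined as long as their exponents $1/k$ sum to less than one. The best choice is $k=2,3,7,43,\dots$, with the other periods filled by the sure loss $1/T$.

**Remark 1** For arbitrary losses, put $\mu_0=\min_iE_iX$. Translation gives
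$$W^{\rm sw}-T\mu_0\le\kappa^{\rm sw}(T,\beta)\,(W^{\rm fix}-T\mu_0).$$
Some normalization like (2) is necessary. Take $T=2$ and $\tau<1/2$. Let one scenario have loss $0$, and let another have loss $1$ with probability $2\tau$ and $-1$ otherwise. Then $\alpha=0$ in (1) gives $W^{\rm fix}\le8\tau$, while equal mixing weights give $W^{\rm iid}\ge1$.

In proving Theorem 1 we may assume $T\ge2$.

### 2.1 The Extremal Example

**Proposition 1** *For each $\eta\in(0,1/4)$ and all $\beta$ sufficiently close to one, the following holds for every $T\ge2$. There are scenarios with losses in $[0,1]$ such that $W^{\rm fix}\le1+\eta$ and $W^{\rm iid}\ge c_T-3\eta$.*

**Proof.** Choose $M$ with $\sum_{j>M}1/a_j\le\eta$, and put $\zeta=1/(2Ma_{M+1})$. Let $m$ be the number of $j\le M$ with $a_j<T$. Scenario $0$ has the sure loss $1/T$. For $1\le j\le m$, scenario $j$ has loss $1/a_j$ with probability $p_j/T$ and loss $0$ otherwise, where
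$$p_j=\tau^{1/(a_j+1)+\zeta}.$$

Under scenario $j\ge1$, let $N$ count the nonzero losses. Then
$$E_j[Z-1]^+\le E_j[N-a_j]^+\le E_j\binom N{a_j+1}\le p_j^{a_j+1}\le\tau^{1+\zeta}.$$
Taking $\alpha=1$ in (1) gives $W^{\rm fix}\le1+\tau^\zeta$.

Now mix independently, with $\lambda_0=1-\eta$ and $\lambda_j=\eta/m$. For distinct periods $t_1,\dots,t_m$, consider the event that

- $X_{t_j}=1/a_j$ for each $j$;
- every other loss is $0$ or $1/T$;
- at most $2\eta T$ of the other losses are $0$.

By Markov's inequality, the last two conditions hold with probability at least $1/2-\tau^\zeta$, which exceeds $1/4$ for small $\tau$. The events for different ordered tuples are disjoint, and there are at least $(T/m)^m$ tuples. By (3), their union has probability at least
$$\frac14\Big(\frac\eta{m^2}\Big)^m\prod_{j\le m}p_j\ \ge\ \frac14\Big(\frac\eta{M^2}\Big)^M\tau^{1-1/(2a_{M+1})}.$$
This exceeds $\tau$ once $\tau$ is small, regardless of $T$. On the union,
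$$Z\ge\sum_{j\le m}\frac1{a_j}+1-\frac mT-2\eta\ge c_T-3\eta.$$
Hence $W^{\rm iid}\ge c_T-3\eta$. □

**Remark 2** Multiply each loss by an independent random sign. The bound on $W^{\rm fix}$ remains valid, and the probability above decreases by at most the factor $2^{-T}$. For each fixed $T$, the limit $c_T$ is therefore also approached by symmetric losses.

### 2.2 A Bound at a Fixed Confidence Level

We treat large and small losses separately, as in Hahn and Klass (1997). Successive conditioning shows that every switching sequence satisfies
$$E\prod_t\phi_t(X_t)\le\prod_t\max_iE_i\phi_t(X)\qquad\text{for functions }\phi_t\ge0.\tag{4}$$

**Lemma 1** *Fix $i$, $b>0$ and $\alpha\ge0$. Let $0<r<1$ satisfy $r\le T\Pr_i(X>b)$, and put $\mu=E_i(X\mid X>b)$. Mark each period with $X_t>b$ independently with probability $r/(T\Pr_i(X>b))$. Let $N$ be the number of marked periods and $J$ the sum of their losses. Then*
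$$E_i[Z-\alpha]^+\ge E_i[J-r\mu-\alpha]^+\ge E_i[(N-r)\mu-\alpha]^+\ge r\big((1-r)\mu-\alpha\big).$$

**Proof.** Each period is marked with probability $r/T$. By (2), an unmarked loss has conditional mean at least $-r\mu/(T-r)$. If $N\ge1$, the unmarked losses thus have total conditional mean at least $-r\mu$. If $N=0$, both middle integrands vanish.

Jensen's inequality, given the marks and the marked losses, proves the first inequality. Conditioning only on the marks proves the second. The third follows from $[(N-r)\mu-\alpha]^+\ge N((1-r)\mu-\alpha)$ and $E_iN=r$. □

The next lemma uses a first-passage argument of the kind due to Hoffmann-Jørgensen (1974).

**Lemma 2** *Suppose $\max_iE_i[Z-\alpha]^+\le\varepsilon$, where $\alpha<1$ and $p=\varepsilon/(1-\alpha)\in(0,1/2)$. Let $b>0$ and $\phi(x)\le\min\{x,b\}$, and put $h=\ln(1/(2p))/(1+b)$. Then*
$$\big(\max\{1,\max_iE_ie^{h\phi(X)}\}\big)^T\le2e^h.$$

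**Proof.** Fix $i$ with $\rho=E_ie^{h\phi(X)}\ge1$. By (2), $[X_1+\dots+X_t-\alpha]^+$ is a submartingale. By Doob's inequality, some partial sum of the $X_t$ exceeds $1$ with probability at most $p$. The same bound holds for the partial sums of the $\phi(X_t)$.

At their first passage above $1$, the latter sums are at most $1+b$. The remaining periods contribute a factor of at most $\rho^T$ to the exponential moment. Hence
$$\rho^T\le e^h+pe^{h(1+b)}\rho^T=e^h+\rho^T/2.\qquad\square$$

By scaling, an upper bound on $\kappa^{\rm sw}$ follows from the same bound on $W^{\rm sw}$ for all families with $W^{\rm fix}<1$. For such a family, (1) supplies $\alpha<1$ with
$$\max_iE_i[Z-\alpha]^+\le\varepsilon:=\tau(1-\alpha),\qquad\alpha\ge-\tau/\beta,\qquad\varepsilon\le\tau/\beta.\tag{5}$$
The last two inequalities hold because (2) implies $\varepsilon\ge-\alpha$.

**Proposition 2** *For every $T$ and every $\beta>1/2$,*
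$$\kappa^{\rm sw}(T,\beta)\le2(1+\beta^{-2})\frac{\ln(1/\tau)}{\ln(1/(2\tau))}.$$
*In particular, $\kappa^{\rm sw}(T,\beta)<6.4$ for $\beta\ge0.9$.*

**Proof.** Assume (5), put $b=\beta^{-2}$, and apply Lemma 1 with $[\alpha]^+$ in place of $\alpha$. If $T\Pr_i(X>b)\ge\tau$, the choice $r=\tau$ gives $\varepsilon>\tau(1/\beta-[\alpha]^+)\ge\varepsilon$, which is impossible. Thus $r=T\Pr_i(X>b)<\tau$. When $r>0$, the lemma gives $\varepsilon\ge r(\beta\mu-1)\ge\beta r(\mu-b)$. In all cases,
$$TE_i[X-b]^+\le\varepsilon/\beta\le\tau b.$$

For a switching sequence, let $Z'=\sum_t\min\{X_t,b\}$, so that $E(Z-Z')\le\tau b$. Lemma 2 with $p=\tau$ and (4) give $Ee^{hZ'}\le2e^h$. Use $[z]^+\le e^{hz-1}/h$ at the threshold $1+(\ln(2/\tau)-1)/h$. This yields
$$\mathrm{CVaR}_\beta(Z)\le1+\frac{\ln(2/\tau)}h+b,$$
which is the stated bound. □

### 2.3 The Sharp Upper Bound

A *pattern* is a finite, possibly empty, nondecreasing sequence $\mathbf k=(k_1,\dots,k_q)$ of integers at least $2$. For $\theta\ge0$, define its weight $w$, its value $v$, and a constant $\gamma$ by
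$$w(\mathbf k)=\sum_j\frac1{k_j},\qquad v(\mathbf k)=\sum_j\Big(\frac1{k_j-1}-\theta\Big),\qquad\gamma=\sum_{j\ge1}\Big[\frac1{a_j}-\theta\Big]^+.$$
Call the patterns $(a_1+1,\dots,a_m+1,a_{m+1})$, $m\ge1$, *exceptional*. They are $(2,2)$, $(2,3,6)$, $(2,3,7,42)$ and so on, and each has weight one. The next lemma adapts the bin packing argument of Lee and Lee (1985) and Epstein (2006) to include weight exactly one.

**Lemma 3** *Let $w(\mathbf k)\le1$. If $\mathbf k$ is not exceptional, then $v(\mathbf k)\le\gamma$, and for $\theta=0$ even $v(\mathbf k)\le\gamma-(1-w(\mathbf k))$. If $\mathbf k$ is exceptional with last entry $a$, then $v(\mathbf k)\le\gamma+1/(a(a-1))$.*

**Proof.** Let $m\ge0$ be maximal such that $k_j=a_j+1$ for all $j\le m$, and put $a=a_{m+1}$. These entries have value $\sum_{j\le m}(1/a_j-\theta)$. By (3), the remaining $d$ entries have total weight $w'\le1/a$, so each is at least $a$.

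If one of them equals $a$, it is the only one and $\mathbf k$ is exceptional. Its value is $(1/a-\theta)+1/(a(a-1))$, which proves the last claim.

Otherwise, maximality of $m$ makes all of them at least $a+2$. Their total value is then at most
$$w'+\frac{w'}{a+1}-d\theta\le w'+\frac1{a_{m+2}}-d\theta.$$
This proves $v\le\gamma$ when $d\ge2$. It also proves the claim for $\theta=0$, because $1-w(\mathbf k)=1/a-w'$. When $d=1$, the remaining entry has value at most $1/a-\theta$. The case $d=0$ is immediate. □

Exceptional patterns exceed the value $\gamma$, and they are not rare enough to ignore. The main task in the next proof is to bound their contribution to the expected excess loss.

**Proposition 3** *For each $\eta\in(0,1/2)$ there is $\varepsilon_0>0$ with the following property. Let $T\ge2$ and $0<\varepsilon\le\varepsilon_0$. If (2) holds and $\max_iE_i[Z-1+\eta]^+\le\varepsilon$, then every switching sequence satisfies*
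$$E[Z-c_T-2\eta]^+\le(c_T+\eta)\,\varepsilon.$$

**Proof.** Fix an integer $K>1/\eta$ with $c_\infty-c_K\le\eta$. Put $L=\min\{K,T\}$ and $b=1/L$. Take $\theta=1/T$ if $T\le K$, and $\theta=0$ otherwise. In both cases $1+\gamma\le c_T+\eta$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\varepsilon\to0$ and depend only on $\eta$. Call a loss *large* if it exceeds $b$.

*Step 1: large losses in one scenario.* Fix $i$. The conclusions of this step are trivial if $\Pr_i(X>b)=0$. Otherwise apply Lemma 1 with $\alpha=1-\eta$ and $r=\min\{T\Pr_i(X>b),\eta/2\}$.

On $\{N=L\}$ we have $(N-r)\mu-\alpha\ge\eta/2$, and $\Pr_i(N=L)\ge(r/L)^L(1-r)$. Thus $r=o(1)$. For small $\varepsilon$ it follows that $r=T\Pr_i(X>b)$, so every large loss is marked. The last inequality of Lemma 1 gives $r(\mu-1)\le\varepsilon/(1-r)$, and hence $r\mu=o(1)$. The same inequality with $1$ in place of $b$ gives
$$TE_i[X-1]^+\le(1+o(1))\varepsilon.\tag{6}$$

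The first inequality of Lemma 1 now gives $E_i[J-1+\eta/2]^+\le\varepsilon$. Restrict this expectation to the event that exactly $k$ losses are large. Any specified $T-k$ losses are all small with probability at least $1-r$. Therefore, for $2\le k\le L$,
$$\binom Tk E_i\Big([X_1+\dots+X_k-1+\eta/2]^+;\ X_1,\dots,X_k>b\Big)\le(1+o(1))\varepsilon.\tag{7}$$
Since $\binom Tk\ge(T/k)^k$, there is a constant $C=C(\eta)$ such that
$$T\Pr_i(X>1/k)\le C\varepsilon^{1/k},\qquad2\le k\le L.\tag{8}$$

*Step 2: reduction to exceptional patterns.* Consider a switching sequence. A large loss $x$ has *class* $k$ if $1/k<\min\{x,1\}\le1/(k-1)$. The sorted classes of the large losses form a pattern with entries at most $L$. Let $A_{\mathbf k}$ be the event that this pattern is $\mathbf k$. Define
$$V=\sum_tX_t1_{\{X_t\le b\}},\qquad U=[V-1]^+,\qquad B=\sum_{t:X_t>b}(\min\{X_t,1\}-\theta).$$

On $A_{\mathbf k}$ we have $B\le v(\mathbf k)$. If $T\le K$ and there are $q$ large losses, then $V\le1-q\theta$ and $U=0$. For both choices of $\theta$, it follows that $Z\le1+U+B+\sum_t[X_t-1]^+$. By (6),
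$$E[Z-c_T-2\eta]^+\le(1+o(1))\varepsilon+EH,\qquad H=[U+B-\gamma-\eta]^+.\tag{9}$$

Apply Lemma 2 with $\phi(x)=x1_{\{x\le b\}}$ and $p=\varepsilon/\eta$. Then $h=\ln(\eta/(2\varepsilon))/(1+b)$, which is at least $1$ for small $\varepsilon$. A pattern with $q$ entries can be assigned to periods in at most $T^q$ ways, and those periods contribute nothing to $V$. Since $e^{hU}\le1+e^{h(V-1)}$, inequalities (4) and (8) yield
$$E(e^{hU};A_{\mathbf k})\le3C^q\varepsilon^{w(\mathbf k)}.\tag{10}$$
We split $EH$ according to the pattern.

(a) Suppose $w(\mathbf k)>1$. Use $H\le(q+1)e^{hU}$. The boundedly many patterns with $q<2K$ contribute $o(\varepsilon)$. The others contribute at most $\sum_{q\ge2K}3(q+1)(KC\varepsilon^{1/K})^q=O(\varepsilon^2)$.

(b) Suppose $w=w(\mathbf k)\le1$ and $\mathbf k$ is not exceptional. There are boundedly many such patterns. If $T\le K$, Lemma 3 gives $H=0$. If $T>K$, it gives
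$$H\le[U-(1-w+\eta)]^+\le e^{hU}e^{-h(1-w+\eta)}.$$
Here $b=1/K<\eta$, so the last factor is $o(\varepsilon^{1-w})$. By (10), the contribution is $o(\varepsilon)$.

(c) Suppose $\mathbf k$ is exceptional. Use $H\le[B-\gamma]^++e^{h(U-\eta)}$. By (10), the second term contributes $o(\varepsilon)$.

It remains to bound $E([B-\gamma]^+;A_{\mathbf k})$ for exceptional $\mathbf k$.

*Step 3: exceptional patterns.* Let $\mathbf k$ have $m+1$ entries and last entry $a=a_{m+1}\le L$. Put $\Delta=1/(a(a-1))$. For each entry $k$, define $u_k(x)=0$ unless $x$ has class $k$, in which case
$$u_k(x)=\Big[1-\frac{1/(k-1)-\min\{x,1\}}\Delta\Big]^+\in[0,1].$$
Recall that $[1-\sum_jd_j]^+\le\prod_j[1-d_j]^+$ for $d_j\ge0$. Together with Lemma 3, this gives
$$[B-\gamma]^+\le\Delta\prod_{t:X_t>b}u_{\mathrm{class}(X_t)}(X_t)\qquad\text{on }A_{\mathbf k}.\tag{11}$$

Suppose $u_k(x_j)>0$ for $j=1,\dots,k$. Since $\Delta\le1/(k(k-1))$,
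$$x_1+\dots+x_k-1\ \ge\ \frac1{k(k-1)}\sum_ju_k(x_j)\ \ge\ \frac1{k-1}\prod_ju_k(x_j).$$
Hence (7) implies
$$\binom Tk\big(E_iu_k(X)\big)^k\le(1+o(1))(k-1)\varepsilon.\tag{12}$$
For the pattern $(2,2)$ we have $\Delta=1/2$. Summing (11) over pairs of periods and using (4) and (12) bounds its contribution by $(1/2+o(1))\varepsilon$.

Now let $m\ge2$, so that the entries are distinct. Put
$$s_k=\frac kT\big((k-1)\varepsilon\big)^{1/k},\qquad y_{ik}=\frac{E_iu_k(X)}{s_k}.$$
By (12), $y_{ik}\le1+o(1)$. We claim that in each scenario all but one of the $y_{ik}$ are $o(1)$.

Take two entries $k<k'$. Any $k-1$ losses with $u_k>0$, together with one loss with $u_{k'}>0$, have sum greater than $1-(k-1)\Delta+1/a\ge1$. Thus (7) gives
$$y_{ik}^{k-1}y_{ik'}=O(\varepsilon^{1/k-1/k'})=o(1),$$
which proves the claim. The function $\psi=\sum_ku_k/s_k$, summed over the entries of $\mathbf k$, therefore satisfies $\max_iE_i\psi(X)\le1+o(1)$.

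The product in (11) equals $\prod_ks_k$ times the product of $\psi(X_t)$ over the $m+1$ large periods. Sum over all sets of $m+1$ periods and apply (4). By (3), the entries have product $a^2$, so
$$E([B-\gamma]^+;A_{\mathbf k})\le(1+o(1))\Delta\binom T{m+1}\prod_ks_k\le(1+o(1))\frac{\Delta a^2\varepsilon}{(m+1)!}\prod_k(k-1)^{1/k}.$$
The weights $1/k$ sum to one. The weighted arithmetic-geometric mean inequality bounds the last product by $\sum_k(k-1)/k=m$. Also $\Delta a^2\le6/5$, and $\sum_{m\ge2}m/(m+1)!=1/2$. The patterns with $m\ge2$ thus contribute at most $(3/5+o(1))\varepsilon$ in total, and they occur only when $T\ge6$.

Consequently, the right side of (9) is at most $(3/2+o(1))\varepsilon$ for $2\le T\le5$, and at most $(21/10+o(1))\varepsilon$ for $T\ge6$. Since $c_T$ is increasing, $c_2=3/2$ and $c_6=13/6>21/10$, the proposition follows. □

**Proof of Theorem 1.** Fix $\eta\in(0,1/4)$, assume (5), and put $s=\max\{\alpha,\eta\}/(1-\eta)$. Then
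$$\max_iE_i[Z/s-1+\eta]^+\le\varepsilon/s\le\tau/(\beta\eta).$$
For $\beta$ close to one, depending only on $\eta$, Proposition 3 applies to the losses divided by $s$. Evaluating CVaR at the threshold $(c_T+2\eta)s$ gives
$$W^{\rm sw}\le(c_T+2\eta)(s+1-\alpha)\le(c_T+2\eta)\frac{1+\eta+\tau/\beta}{1-\eta}.$$
Together with Proposition 1, this shows that for all $\beta$ close to one and all $T$,
$$\frac{c_T-3\eta}{1+\eta}\le\kappa^{\rm iid}(T,\beta)\le\kappa^{\rm sw}(T,\beta)\le(c_T+2\eta)\frac{1+\eta+\tau/\beta}{1-\eta}.$$
Since $c_T<3$ and $\eta$ is arbitrary, the convergence is uniform. □

## 3 Robust Portfolio Management over Several Periods

### 3.1 The Guarantee of the Mixture Formula

Let a decision $\boldsymbol x\in\mathcal X$ incur the loss $f(\boldsymbol x,\boldsymbol y_t)$ in period $t$. If $f$ is linear in $\boldsymbol x$, $\mathcal X$ is a polyhedron, and each scenario's $T$-period distribution is given by finitely many samples, then minimizing (1) is the linear program of Zhu and Fukushima.

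**Corollary 1** *Suppose (2) holds for every $\boldsymbol x\in\mathcal X$, and let $\boldsymbol x^*$ minimize $W^{\rm fix}$. Then*
$$W^{\rm sw}(\boldsymbol x^*)\le\kappa^{\rm sw}(T,\beta)\inf_{\boldsymbol x\in\mathcal X}W^{\rm sw}(\boldsymbol x).$$
*No smaller factor is valid, even for long-only portfolios of two assets. The best factor therefore tends to $c_T$ as $\beta\to1$.*

**Proof.** For every $\boldsymbol x\in\mathcal X$,
$$W^{\rm sw}(\boldsymbol x^*)\le\kappa^{\rm sw}W^{\rm fix}(\boldsymbol x^*)\le\kappa^{\rm sw}W^{\rm fix}(\boldsymbol x)\le\kappa^{\rm sw}W^{\rm sw}(\boldsymbol x).$$
For sharpness, let the first asset have $W^{\rm fix}<1$ and $W^{\rm sw}$ arbitrarily close to $\kappa^{\rm sw}$. Let the second have the sure loss $1/T$ per period. On the portfolios $(1-s,s)$, $0\le s\le1$, the function $W^{\rm fix}$ is affine and uniquely minimized at $s=0$. The portfolio with $s=1$ has $W^{\rm sw}=1$. □

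### 3.2 The Cost of Computing the Independent Model

One might hope to avoid this factor by finding a polynomial-size linear program for $W^{\rm iid}$. The next theorem shows that even evaluating a given portfolio is hard.

Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017) concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that time $2^{\Omega(n)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

We use the following standard consequence of the PCP theorem (Arora et al. 1998) and the linear-size reductions of Papadimitriou and Yannakakis (1991). There is $\delta_0\in(0,1)$ such that estimating the maximum cut of a loopless multigraph with $M$ edges within $\delta_0M$ is NP-hard. Under Gap-ETH it cannot be done in time $2^{o(M)}$.

**Theorem 2** *Fix a rational $\beta\in(0,1)$. The input consists of $\varepsilon\in(0,1)$ and finitely supported scenarios on $[-1,1]$, all with rational data. Let $I$ be its encoding length.*

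*(a) For fixed $T$, one can compute $W^{\rm iid}$ within $\varepsilon$ in time $2^{O(1/\sqrt\varepsilon)}I^{O(1)}$.*

*(b) For $T=2$, time polynomial in $I$ and $1/\varepsilon$ is impossible unless P = NP. Time $2^{o(1/\sqrt\varepsilon)}I^{O(1)}$ is impossible under Gap-ETH.*

**Proof of (a).** We enumerate a net of convex functions, whose size has the order found by Bronshtein (1976). Put
$$\pi_\lambda(s)=\sum_i\lambda_iE_i[X-s]^+,\qquad F_\lambda(t)=\min_s\{\pi_\lambda(s)+(s-t)^2/2\}.$$
The minimum is attained in $[t,t+1]$. The Moreau envelope $F_\lambda$ is convex with a 1-Lipschitz derivative, and $0\le F_\lambda\le3$ on $[-2,1]$.

Let $\lambda^*$ attain $W^{\rm iid}$, and put $N=\lceil\sqrt{7T/(\tau\varepsilon)}\rceil$. The integers $n_j=\lfloor N^2F_{\lambda^*}(j/N)\rfloor$, for $-2N\le j\le N$, lie in $[0,3N^2]$ and have second differences in $\{-1,0,1,2\}$. At most $(3N^2+1)^24^{3N}$ sequences have these properties. For each one, use linear programming to seek $\lambda\in\Lambda$ with
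$$\pi_\lambda(s)+(s-j/N)^2/2\ge n_j/N^2\qquad\text{for all }j\text{ and all }s\in N^{-2}\mathbb Z\cap[-2,2].$$
Evaluate the CVaR of each solution found by listing all $T$-tuples of losses, and return the largest value.

The sequence belonging to $\lambda^*$ gives a feasible system. Let $\lambda$ be the solution found for it. The left side is 5-Lipschitz in $s\in[-2,2]$, so $F_\lambda-F_{\lambda^*}\ge-6/N^2$ at the points $j/N$. Interpolation gives the bound $-7/N^2$ on $[-2,1]$.

For $s\in[-1,1]$, take a subgradient $\xi$ of $\pi_{\lambda^*}$ at $s$ and put $t=s+\xi\in[-2,1]$. Then $s$ attains $F_{\lambda^*}(t)$, and so
$$\pi_\lambda(s)-\pi_{\lambda^*}(s)\ge F_\lambda(t)-F_{\lambda^*}(t)\ge-7/N^2.$$
The left side is constant for $s\le-1$ and zero for $s\ge1$, so the bound holds for all $s$. Replacing $\lambda^*$ by $\lambda$ one period at a time lowers $E[Z-\alpha]^+$ by at most $7T/N^2$ in total, for every $\alpha$. It therefore lowers CVaR by at most $\varepsilon$.

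**Proof of (b).** Take a multigraph with $M$ edges, degrees $d_v\ge1$ and maximum cut $\mathrm{mc}$. Put $\omega_v=d_v/(2M)$, and fix a rational $\zeta>0$ with $\zeta^2\le\delta_0/2$.

*The scenarios.* Divide $[0,1/2]$ into $3M$ intervals of length $\ell=1/(6M)$. Assign three of them, $I_e$, $I_{e,u}$ and $I_{e,v}$, to each edge $e=uv$. Put
$$b_v=\sum_{e\ni v}\big(1_{I_{e,v}}+\tfrac121_{I_e}\big),\qquad g_v=b_v/\omega_v-1\quad\text{on }[0,1/2].$$
Then $\int_0^{1/2}|g_v|\le1$ and $\sum_v\omega_vg_v=0$.

Extend $g_v$ to $(1/2,1]$ by the unique polynomial of degree at most two for which $\int_0^1t^jg_v(t)\,dt=0$ for $j=0,1,2$. These polynomials are bounded by an absolute constant, and $\sum_v\omega_vg_v=0$ persists by linearity. Hence there is an absolute rational constant $\nu\in(0,1]$ with $1+\nu g_v\ge\nu b_v/\omega_v$ on $[0,1]$.

Let $\chi_e$ equal $1$ on the outer quarters of $I_e$, $-1$ on its middle half, and $0$ elsewhere. Its primitive vanishes outside $I_e$, has integral zero, and has squared integral $\ell^3/48$. Orient the edges and put $\phi_v=\sum_{e\ni v}\pm\chi_e/(2\omega_v)$, with opposite signs at the two ends of each edge. Then $|\phi_v|\le b_v/\omega_v$.

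Create one scenario for each vertex $v$ and sign $\sigma$. In it, let $Y$ and $Y'$ have the respective densities
$$1+\nu(g_v+\sigma\zeta\phi_v)\qquad\text{and}\qquad1+\nu(g_v-\sigma\zeta\phi_v)$$
on $[0,1]$. Both have mean $1/2$. Put $q=\min\{\tau,\beta\}/2$. The loss is $Y$, $-Y'$ or $0$ with probabilities $q/2$, $q/2$ and $1-q$.

*The value of a mixture.* Under any mixture, $\Pr(Z\ne0)\le\min\{\tau,\beta\}$, so the threshold $\alpha=0$ is optimal. Therefore
$$\tau\,\mathrm{CVaR}_\beta(Z)=\frac{q(1-q)}2+\frac{q^2}4+\frac{q^2}2E[Y-Y']^+,\tag{13}$$
where $Y$ and $Y'$ are now independent with the mixed densities.

Write $s_v=(\lambda_{v,+}+\lambda_{v,-})/\omega_v$ and $z_v=(\lambda_{v,+}-\lambda_{v,-})/\omega_v$, so that $|z_v|\le s_v$. The distribution functions of $Y$ and $Y'$ are $t+R(t)\pm D(t)$, where $R(0)=D(0)=0$ and
$$R'=\nu\sum_vs_v\omega_vg_v,\qquad D'=\nu\zeta\sum_vz_v\omega_v\phi_v.$$
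The moment conditions give $\int R=\int tR=\int D=0$. Consequently,
$$E[Y-Y']^+=\int_0^1(t+R-D)(1-t-R-D)\,dt=\frac16+\int D^2-\int R^2.$$
On $I_{e,v}$ the function $R$ has slope $\nu(s_v-1)$, so its squared integral there is at least $\nu^2(s_v-1)^2\ell^3/12$. It follows that
$$\Phi(\lambda):=\frac{192}{\nu^2\ell^3}\Big(E[Y-Y']^+-\frac16\Big)\le\zeta^2\sum_{e=uv}(z_u-z_v)^2-16\sum_vd_v(s_v-1)^2,$$
with equality when all $s_v=1$.

*Recovering the cut.* Taking $s_v=1$ and $z_v=\pm1$ according to a maximum cut gives $\Phi=4\zeta^2\mathrm{mc}$. For a general mixture, let $z'_v$ be the point of $[-1,1]$ nearest to $z_v$. Then $|z_v-z'_v|\le|s_v-1|$, and
$$\zeta^2(z_u-z_v)^2\le\zeta^2(1+\zeta^2)(z'_u-z'_v)^2+2(1+\zeta^2)\big((s_u-1)^2+(s_v-1)^2\big).$$
By convexity, $\sum_e(z'_u-z'_v)^2\le4\,\mathrm{mc}$. Since $2(1+\zeta^2)\le16$, we obtain
$$4\zeta^2\mathrm{mc}\le\max_\lambda\Phi(\lambda)\le4\zeta^2(1+\zeta^2)\,\mathrm{mc}.$$

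By (13), $W^{\rm iid}=C_0+C_1M^{-3}y$ for some $y\in[\mathrm{mc},\,\mathrm{mc}+\delta_0M/2]$. The rational constants $C_0$ and $C_1>0$ do not depend on the graph.

Finally, round all losses to multiples of $M^{-3}$. This changes $W^{\rm iid}$ by at most $2M^{-3}$. The densities are piecewise polynomial with rational data, so the rounded instance can be written down in polynomial time. For large $M$, accuracy $\varepsilon=C_1\delta_0/(4M^2)$ then determines $\mathrm{mc}$ within $\delta_0M$. Since $1/\sqrt\varepsilon=\Theta(M)$, both claims follow. □

### 3.3 A Numerical Example

The effect of switching is visible at ordinary confidence levels. Take $T=10$ and $\beta=0.99$. One scenario has the sure daily loss $0.1$. The other has loss $1$ with probability $p=1/300$, and $0$ otherwise. Setting $\alpha=1$ in (1) gives
$$W^{\rm fix}\le1+\binom{10}2p^2/0.01=1.05.$$

Now use the second scenario until its first loss, and the first scenario afterwards. If that loss occurs on day $t$, which has probability $p(1-p)^{t-1}$, the total is $2-t/10$. Averaging the worst one percent of outcomes gives $W^{\rm sw}>1.799$. The ratio thus exceeds $1.71$ with only two scenarios.

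## 4 Conclusions and Future Directions

For scenarios with nonnegative expected loss, the mixture formula controls multi-period risk within a factor that is independent of the numbers of assets and scenarios. As $\beta\to1$, the best factor converges to $c_T$, and history-dependent switching costs no more than independent redrawing. Computing the independent model accurately is hard already for two periods.

We have not determined the best factor at a fixed confidence level. For example, our bounds give only $1.71<\kappa^{\rm sw}(10,0.99)<4.8$. We also do not know whether $\kappa^{\rm sw}(T,\beta)\le c_\infty$ holds for all $T$ and $\beta$. Another open problem is to find the factor when the number of scenario changes is limited, which would describe persistent market regimes.
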